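\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\def\e{\varepsilon}
\def\s{\sigma}
\def\G{\Gamma}
\def\pd{\partial}
\def\Tm{T_{\max}}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\K{\mathcal K}
\def\L{\mathcal L}
\def\Q{\mathcal Q}
\def\one{\mathbf 1}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Small noise selects the starting time\\ in the meeting game on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the game ``What time does the meeting start?'' on an arbitrary finite network, with piecewise linear arrival costs, a noise of constant intensity $\s$, and latecomers who pay until they arrive. Without noise, the equilibrium starting times can fill an interval. Assuming that the initial distance to the meeting place is positive and has a unique quantile at the quorum level, we prove that noise selects one explicit time $T_*$. Letting first $N\to\infty$ and then $\s\to0$, the starting time tends to $T_*$ along every sequence of approximate closed-loop Nash equilibria of the $N$-player game, speeds being bounded by a large constant which depends on $\s$ but not on $N$. If, in addition, nobody starts near the meeting place and $T_*$ lies strictly between the scheduled time and the deadline, then the error is $O(\s)$ and the Mean Field Game has exactly one equilibrium for small $\s$.
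\end{abstract}
\begin{description}
\item[MSC 2020:] 91A16, 91A15, 35R02, 49N80, 35B25.
\item[Keywords:] networks, mean field games, quorum rule, equilibrium selection, closed-loop Nash equilibria.
\end{description}

\section{Introduction}
A meeting is announced for the time $t_0$, but it begins only when a fraction $\theta$ of the participants is present. Everybody knows this and adapts their speed to the expected starting time. Gu\'eant, Lasry and Lions \cite{gll} used this situation to illustrate the theory of Mean Field Games (MFG) \cite{ll}, and Camilli, Carlini and Marchi \cite{ccm} placed it on a network. Both works obtain a self-consistent starting time from a fixed point theorem. In \cite{ccm}, uniqueness is addressed only when missing the beginning of the meeting costs nothing.

This leaves open whether the model predicts a starting time at all. The participants wish to arrive together, so the belief that the meeting will be late can be self-fulfilling. Indeed, without noise a whole interval of times can be self-consistent (Proposition \ref{noiseless}). Moreover, finitely many participants who watch each other may use threats, or coordinate on a random starting time.

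We show that a small individual noise removes this indeterminacy, on every network. Let
\begin{equation}\label{cost}
c_S(t)=\alpha(t-t_0)_++\beta(t-S)_++\gamma(S-t)_+
\end{equation}
be the cost of arriving at time $t$ at a meeting that starts at time $S$, and let moving at speed $a$ cost $a^2/2$ per unit time. Let $m_0$ be the initial distribution, let $d$ be the distance to the meeting place, and put
\begin{equation}\label{G}
g(v)=\min\Big\{1,\frac{(\alpha+\beta-v^2/2)_+}{\beta+\gamma}\Big\},\qquad G(S)=\int_\G g\Big(\frac{d(x)}{S}\Big)\,m_0(dx).
\end{equation}
The selected time $T_*$ is the first $S\ge t_0$ with $G(S)\ge\theta$, capped at a deadline $\Tm$. Suppose that $d$ is positive $m_0$-a.e.\ and has a unique $\theta$-quantile. Theorem \ref{main} states that, for small noise $\s$, all MFG equilibria are close to $T_*$. It also states that the same is true, with probability tending to one as $N\to\infty$, for \emph{all} approximate closed-loop Nash equilibria of the $N$-player game. The strategies may be asymmetric and may depend on the whole history and on public signals. They are bounded by a constant that is independent of $N$ and large in terms of $\s$. If moreover $m_0$ is supported away from the meeting place and $t_0<T_*<\Tm$, the error is $O(\s)$. In that case, for small $\s$, the MFG equilibrium is unique and the fixed point iteration behind the algorithm of \cite{ccm} converges from every initial guess (Theorem \ref{unique}). The limits are always taken in the order $N\to\infty$, $\s\to0$. We do not claim that the $N$-player starting time converges for fixed $\s$.

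The closest earlier work is that of Swiecicki, Gobron and Ullmo \cite{sgu}. They solve the mean field problem on a half-line, with $\gamma<\alpha$ and a deterministic starting time, and the function $g$ is due to them: see their formula (44), obtained by Laplace's method. What is new here is the passage to arbitrary networks and to $\gamma\ge\alpha$, the uniqueness theorem, and above all the statement about the $N$-player game. For games without monotonicity in Euclidean space, Lacker \cite{l} and Lacker and Le Flem \cite{llf} proved that closed-loop equilibria accumulate at weak MFG equilibria. These may be random, so knowledge of the deterministic equilibria does not locate them. Games with absorption are studied in \cite{cf}, where approximate Nash equilibria are built from the limit. Selection by a large population or by a vanishing \emph{common} noise is known for certain finite state and linear-quadratic models \cite{cdfp,cd,df}. Daudin, Jackson and Seeger \cite{djs} prove selection for open-loop equilibria of smooth submodular potential games; see \cite{dffn} for submodular MFG, and \cite{nst} for a game of timing. These results do not cover a quorum rule on a network.

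The proof looks at the earliest and the latest possible starting times, as in the theory of global games \cite{cvd}. Its core is the following estimate. If the players know only that the meeting will start no later than $S$, then at least a fraction $G(S)-o(1)$ of them arrives by time $S>t_0$, \emph{whatever information they receive on the way}. The estimate must hold for every realization of this information, since the latest starting times may be very unlikely. On a half-line it comes from a comparison principle for the gradient of the value function. A network has no total order, and we obtain the estimate from boundary layer barriers at the junctions which are stable under conditional expectation. To control the reaction of the other players to a deviation, we borrow from \cite{l} the idea of averaging Girsanov densities over the deviating player.

Section \ref{S2} sets up the games. Section \ref{S3} contains estimates for a known starting time, and Section \ref{S4} treats an uncertain one. The two theorems are stated and proved in Section \ref{S5}, and Section \ref{S6} gives examples. Two computations are deferred to the Appendix.

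\medskip\noindent\textbf{Notations:}
The network $\G$ is a connected metric graph with finitely many edges, all of finite length. The meeting takes place at a vertex $v_0$, and $d=\dist(\cdot,v_0)$. Inserting vertices of degree two does not change the problem. We insert one at each interior maximum of $d$ on an edge. We call the values $0=r_0<r_1<\dots<r_m=D$ of $d$ at the vertices \emph{levels}, and then insert a vertex wherever $d$ equals a level. Now $d$ maps each edge isometrically onto some $[r_{k-1},r_k]$. We use $r=d(x)$ as the coordinate on every edge, and a prime denotes the derivative in $r$. At a vertex $v\ne v_0$, the sum of the outgoing derivatives is
\[
\K\varphi(v)=\sum_{\text{edges above }v}\varphi'(v)-\sum_{\text{edges below }v}\varphi'(v),
\]
and the second sum is never empty. We denote by $n$ the maximal degree and set $4\ell=\min_k(r_k-r_{k-1})$. For $r\in(r_{k-1},r_k]$ we put $b(r)=r_k-r$ and $\bar b(r)=\dist(r,\{r_1,\dots,r_m\})$. Finally,
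\[
\e=\s^2,\qquad \kappa=\beta+\gamma,\qquad \Lambda=\sqrt{2(\alpha+\beta)},\qquad \Lambda_-=\sqrt{2(\alpha-\gamma)_+}.
\]
Unless otherwise stated, $c$ and $C$ are positive constants independent of $\s$ and $N$.

\section{The model problem}\label{S2}
The following hypotheses are in force throughout.
\begin{itemize}
\item[(H1)] $\alpha,\beta,\gamma\ge0$, $\alpha+\beta>0$, $\beta+\gamma>0$, $0<t_0<\Tm<\infty$ and $0<\theta<1$.
\item[(H2)] $m_0$ is a probability measure on $\G$ with $m_0(\{v_0\})=0$, and there is only one number $d_\theta$ such that $m_0(d<d_\theta)\le\theta\le m_0(d\le d_\theta)$.
\end{itemize}
The quorum rule assigns to a nondecreasing function $F$ the time
\[
\Q(F)=\Tm\wedge\inf\{t\ge t_0:F(t)\ge\theta\}.
\]
Thus $T_*=\Q(G)$. For some statements we add
\begin{itemize}
\item[(H3)] $v_0\notin\operatorname{supp}m_0$ and $t_0<T_*<\Tm$.
\end{itemize}

Under a reference probability $\P_0$, an agent follows a Brownian motion $X$ on $\G$ with variance $\e$ per unit time, which leaves each vertex along the incident edges with equal probabilities. It is stopped at the time $\tau$ at which it reaches $v_0$. A bounded progressively measurable drift $a$, set to zero after $\tau$, is added by Girsanov's theorem. The time $\tau$ then still has exponential tails. If $\varphi$ is continuous and is of class $C^{2,1}$ on each closed edge, the It\^o formula of \cite{fs} reads, for $t<\tau$,
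\begin{equation}\label{ito}
d\varphi(X_t,t)=\Big(\pd_t\varphi+\frac\e2\varphi''+a_t\varphi'\Big)dt+\s\varphi'\,dW_t+\sum_{v\ne v_0}\K\varphi(v,t)\,dL^v_t .
\end{equation}
Here $W$ is a Brownian motion and the $L^v$ are continuous and nondecreasing.

An agent who expects the starting time $S\in[t_0,\Tm]$ minimizes
\[
\E\Big[\frac12\int_0^\tau a_t^2\,dt+c_S(\tau)\Big].
\]
As in \cite{sgu}, a latecomer pays until arrival, and $\Tm$ caps only the starting time. This differs from \cite{ccm}, where the agents are also stopped at $\Tm$. We have
\[
c_S(\tau)=\gamma S+\int_0^\tau f_S(t)\,dt,\qquad f_S(t)=-\gamma+\alpha\one_{t>t_0}+\kappa\one_{t>S}.
\]
Hence, up to a constant, the value function $u^S$ solves the Hamilton-Jacobi-Bellman problem
\begin{equation}\label{hjb}
\pd_tu+\frac\e2u''-\frac12(u')^2+f=0,\qquad \K u=0,\qquad u(v_0,t)=0
\end{equation}
with $f=f_S$. The change of variable $\phi=e^{-u/\e}$ turns \eqref{hjb} into
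\begin{equation}\label{heat}
\pd_t\phi+\frac\e2\phi''-\frac f\e\phi=0,\qquad\K\phi=0,\qquad\phi(v_0,t)=1 .
\end{equation}
We use freely the basic theory of this equation \cite{mu}. The Laplacian with a Dirichlet condition at $v_0$ and Kirchhoff conditions elsewhere is self-adjoint with compact resolvent, and the maximum principle holds. In particular, under $\P_0$ and for $X_0=x\ne v_0$, the time $\tau$ has a density $p_x$ which is real analytic on $(0,\infty)$. We have
\[
e^{-u^S(x,t)/\e}=\int_0^\infty p_x(s)\,e^{-(c_S(t+s)-c_S(t))/\e}\,ds .
\]
By \eqref{ito}, the unique optimal drift is $-(u^S)'$. Under this drift the density of $\tau$, given $X_0=x$, is proportional to $p_x(t)e^{-c_S(t)/\e}$.

Let $F_S$ be the resulting distribution function of $\tau$ when $X_0$ has law $m_0$. A \emph{mean field equilibrium} is a fixed point of
\[
\Psi:[t_0,\Tm]\to[t_0,\Tm],\qquad \Psi(S)=\Q(F_S).
\]
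The function $F_S(t)$ is jointly continuous and is strictly increasing in $t$. So $\Psi$ is continuous and has a fixed point. If $S<S'$, then $c_S-c_{S'}$ is nondecreasing, whence $F_{S'}\le F_S$. Thus $\Psi$ is nondecreasing.

In the \emph{$N$-player game}, $X^1,\dots,X^N$ are independent under $\P_0$, each with initial law $m_0$, and are driven by independent Brownian motions of a filtration $(\mathcal F_t)$. This filtration may be larger than the one generated by the positions. A strategy is an $(\mathcal F_t)$-progressively measurable process $a^i$ with $|a^i|\le A$. A profile $a=(a^1,\dots,a^N)$ defines, by Girsanov's theorem, a probability $\P^a$ under which $X^i$ has drift $a^i$. Strategies are thus functions of the observed history, and the other players react to a deviation. Set
\[
F^N(t)=\frac1N\#\{i:\tau^i\le t\},\qquad T^N=\Q(F^N),\qquad
J^i(a)=\E^a\Big[\frac12\int_0^{\tau^i}(a^i_t)^2dt+c_{T^N}(\tau^i)\Big].
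\]
A profile is a \emph{$\delta$-Nash equilibrium} if no player $i$ can lower $J^i$ by more than $\delta$ by changing $a^i$ alone.

\begin{Lemma}\label{Glem}
The function $G$ is continuous and nondecreasing. If $G(S)=\theta$, then
\begin{equation}\label{window}
m_0(\Lambda_-S<d<\Lambda S)>0,
\end{equation}
and $|G(S')-\theta|\ge c|S'-S|$ for $S'$ near $S$.
\end{Lemma}
\begin{proof}
For $v>0$ we have $g(v)=1$ if $v\le\Lambda_-$ and $g(v)=0$ if $v\ge\Lambda$. In between, $0<g<1$ and $g'<0$. If \eqref{window} failed, then $m_0(d\le\Lambda_-S)=m_0(d<\Lambda S)=\theta$, which contradicts (H2). The other assertions follow.
\end{proof}

\begin{Proposition}\label{noiseless}
For $\s=0$, every $S\in(t_0,\Tm]$ with $\Lambda_-<d_\theta/S\le\Lambda$ is a mean field equilibrium. If $t_0<T_*<\Tm$, these times form a neighbourhood of $T_*$.
\end{Proposition}
\begin{proof}
An agent at distance $r>0$ arrives at the time that minimizes the strictly convex function $r^2/(2t)+c_S(t)$. This time is at most $S$ if and only if $r\le\Lambda S$, and it is less than $S$ if and only if $r<\Lambda_-S$. So $F_S(S-)<\theta\le F_S(S)$. If $t_0<T_*<\Tm$, then $G(T_*)=\theta$, and \eqref{window} gives $m_0(d\le\Lambda_-T_*)<\theta<m_0(d<\Lambda T_*)$. Hence $\Lambda_-<d_\theta/T_*<\Lambda$.
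\end{proof}

From now on $\s$ is positive and small, in terms of the data and of the parameters fixed in each statement.

\section{Estimates for a known starting time}\label{S3}
On the half-line, the passage time from $r$ to $0$ has density $p(r,s)=r(2\pi\e s^3)^{-1/2}e^{-r^2/(2\e s)}$. The value function $U^S$ is given by
\begin{equation}\label{US}
e^{-U^S(r,t)/\e}=\int_0^\infty p(r,s)\,e^{-(c_S(t+s)-c_S(t))/\e}\,ds ,
\end{equation}
and $U^S=\Lambda r$ for $t\ge S$. For $t\le S$, let $q^S(r,t)$ be the proportion of this integral that comes from $s\le S-t$. It is the probability of arriving by time $S$. We write
\[
\L_z\varphi=\pd_t\varphi+\frac\e2\varphi''-z\varphi' .
\]
If $e^{-u/\e}$ and $\psi$ solve the differential equation in \eqref{heat}, then $\L_{u'}(\psi e^{u/\e})=0$. In particular $\L_{U^S_r}q^S=0$. Also $q^S(0,t)=1$ for $t<S$, and $q^S(r,S)=0$ for $r>0$.

\begin{Lemma}\label{half}
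We have $q^S_r\le0$. Fix $0<r_*<r^*$ and $\eta>0$. Uniformly in $r\in[r_*,r^*]$, $S\in[t_0,\Tm]$ and $t\ge0$ (with $t<S$ for $q^S$),
\[
c\le U^S_r\le C,\qquad|U^S_{rr}|\le C,\qquad |q^S_r|\le C,\qquad q^S(r,0)\le g(r/S)+C\s .
\]
If $S\ge t_0+\eta$, then also $q^S(r,0)\ge g(r/S)-C\s$.
\end{Lemma}
The proof is in the Appendix. Set $G_\s(S)=\int_\G q^S(d(x),0)\,m_0(dx)$. Since $m_0(\{v_0\})=0$, the lemma gives, as $\s\to0$ and for each $\eta>0$,
\begin{equation}\label{Gs}
G_\s\le G+o(1)\ \text{ on }[t_0,\Tm],\qquad G_\s\ge G-o(1)\ \text{ on }[t_0+\eta,\Tm],
\end{equation}
uniformly in $S$. Both errors are $O(\s)$ if $v_0\notin\operatorname{supp}m_0$.

The next lemma is the classical one-dimensional comparison of gradients.

\begin{Lemma}\label{order}
Let $0<R\le\infty$. Let $u_1,u_2$ solve the differential equation in \eqref{hjb} on $(0,R)\times(s,s')$ with constants $f_1\ge f_2$, and vanish at $r=0$. Assume that $u_i$ and $u_i'$ are continuous up to the boundary and that $u_i'$ and $u_i''$ are bounded. If $u_1'\ge u_2'$ at $t=s'$, and also at $r=R$ when $R<\infty$, then $u_1'\ge u_2'$ everywhere.
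\end{Lemma}
\begin{proof}
Put $z=u_1-u_2$ and $B=(u_1'+u_2')/2$. Then $\L_Bz=f_2-f_1\le0$, so $z\ge0$ by the maximum principle. Hence $z'(0,t)\ge0$. Now apply the maximum principle to $\L_Bz'-B'z'=0$.
\end{proof}

On the network, for $\lambda>0$, define $w_\lambda$ by $e^{-w_\lambda(x)/\e}=\E_0[e^{-\lambda^2\tau/(2\e)}\mid X_0=x]$. This is the stationary solution of \eqref{hjb} with $f=\lambda^2/2$.

\begin{Lemma}\label{stat}
$|w_\lambda-\lambda d|\le C\e$ on $\G$, uniformly for $\lambda$ in a compact subset of $(0,\infty)$.
\end{Lemma}
\begin{proof}
For $j\in\{-1,n\}$ let $V=\lambda\rho(d)$, where $\rho(0)=0$ and $\rho'=1+je^{-\lambda b/\e}$. Then $|V-\lambda d|\le C\e$ and
\[
\e V''-(V')^2+\lambda^2=\lambda^2\rho'(1-\rho').
\]
At a level, $\rho'(r_k-)=1+j$, while $\rho'(r_k+)$ is exponentially close to $1$. So the right-hand side and $\K V$ are both nonpositive for $j=n$, and both nonnegative for $j=-1$. Applying \eqref{ito} to $\exp(-(V+\lambda^2t/2)/\e)$ gives $w_\lambda\le V$ in the first case and $w_\lambda\ge V$ in the second.
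\end{proof}

\section{An uncertain starting time on a network}\label{S4}
Fix $t_0\le S_-\le S_+\le\Tm$ and a grid $0=s_0<\dots<s_M=\Tm$ that contains $t_0$ and $S_\pm$. On a filtered probability space $(\Omega,(\mathcal F_t),\P)$, let $\hat T$ be a stopping time whose values are grid points in $[S_-,S_+]$. Then $f=f_{\hat T}$ is constant and $\mathcal F_{s_k}$-measurable on each $(s_k,s_{k+1})$, and
\[
f_{S_+}\le f\le f_{S_-}\le\Lambda^2/2 .
\]
We define a random function $u$ backward in time. For $t\ge\Tm$ put $u=w_\Lambda$. On $[s_k,s_{k+1})$ let $u$ solve \eqref{hjb} with final datum
\begin{equation}\label{avg}
u(\cdot,s_{k+1}-)=\E[u(\cdot,s_{k+1})\mid\mathcal F_{s_k}].
\end{equation}
One can think of $u$ as the value function of an agent who receives news about $\hat T$ at the grid times. Let $U$ be defined in the same way on the half-line, starting from $\Lambda r$. If $S_-=S_+=S$, then $u=u^S$ and $U=U^S$.

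By \eqref{heat} and backward induction, $u$ is smooth on the closed edges for $t\in[s_k,s_{k+1})$, and $u,u'$ extend continuously to $s_{k+1}$. Moreover $u'$ and $u''$ have deterministic bounds, which a priori depend on $\e$ and on the grid. Indeed $\phi''$ also solves \eqref{heat}, with a bounded final datum and with the value $2f/\e^2$ at $v_0$. The same holds for $U$.

All constants in the statements below are independent of $S_\pm$, of the grid, of the filtration and of $\hat T$. Put
\[
\omega(r)=\min\Big\{1,\sqrt{\e/\bar b(r)}\Big\}.
\]

\begin{Proposition}\label{grad}
There is a constant $A_\s$, depending only on $\s$ and on the data, such that $|u'|\le A_\s$. Moreover, almost surely, for all $t$ and wherever $d\ge\ell/2$,
\begin{equation}\label{gradest}
U^{S_+}_r(d,t)-C\omega(d)\le u'\le U^{S_-}_r(d,t)+C\omega(d).
\end{equation}
\end{Proposition}
\begin{proof}
Each inequality that we propagate backward defines a closed convex set of pairs $(u,U)$, so it is preserved by \eqref{avg}. It suffices to check it at $t=\Tm$ and between two grid times. For instance, Lemma \ref{order} gives
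\begin{equation}\label{Uord}
U^{S_+}_r\le U_r\le U^{S_-}_r .
\end{equation}
Hence $c\le U_r\le C$ on $[\ell/4,D+2]$, by Lemma \ref{half}.

\emph{Step 1: Lipschitz bounds.} We claim that
\begin{equation}\label{ric}
\e u''\ge(u')^2-\Lambda^2 .
\end{equation}
Equality holds for $w_\Lambda$. The inequality says that $\Lambda^2\phi-\e^2\phi''\ge0$. This function solves \eqref{heat} with the value $\Lambda^2-2f\ge0$ at $v_0$, so it stays nonnegative.

Since $u'$ cannot blow up inside an edge $[r_{k-1},r_k]$, the Riccati inequality \eqref{ric} gives
\[
-\Lambda\coth\frac{\Lambda(r-r_{k-1})}\e\le u'\le\Lambda\coth\frac{\Lambda(r_k-r)}\e .
\]
So each outgoing derivative at a vertex $v\ne v_0$ is at most $2\Lambda$. As $\K u(v)=0$, each is also at least $-2n\Lambda$. By \eqref{ric}, $u'$ is increasing wherever $|u'|>\Lambda$. It follows that $u'\le L:=2n\Lambda$ everywhere, and that $u'\ge-L$ where $d\ge\ell/4$. On an edge issuing from $v_0$ we also get $u'\ge\min\{-\Lambda,u'(v_0)\}$. Finally $u\ge u^{\Tm}$ by comparison, with equality at $v_0$, so $u'(v_0)\ge(u^{\Tm})'(v_0)$. This gives $A_\s$.

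\emph{Step 2: semiconcavity.} Let $(\underline r,\bar r)$ be an interval in an edge on which $|u'|\le L$ at all times. The function $z=u''$ solves $\L_{u'}z=z^2$. Put
\[
Y_0(s)=(L+3)\Big(\frac1s+\frac\e{s^2}\Big),\qquad Y(r)=Y_0(r-\underline r)+Y_0(\bar r-r).
\]
A computation gives $\frac\e2Y''+L|Y'|\le Y^2$. So $z-Y$ cannot attain a positive maximum before the final time. For the same reason $w_\Lambda''\le Y$. Therefore $u''\le Y$. In particular $u''\le C/\bar b(d)$ where $d\ge3\ell/8$ and $\bar b(d)\ge\e/2$. The same argument for $U$ on $(\ell,D+2)$ gives $U_{rr}\le C$ on $[2\ell,D+1]$. Consequently
\begin{equation}\label{Hpos}
H:=\frac12U_r^2-\frac\e2U_{rr}\ge c\qquad\text{on }[2\ell,D+1].
\end{equation}

\emph{Step 3: comparison with the half-line.} We show that
\begin{equation}\label{uU}
|u(x,t)-U(d(x),t)|\le C\e .
\end{equation}
Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,\ell/2]$ and to $0$ on $[\ell,\infty)$. For a small constant $\lambda>0$ and $j\in\{-1,n\}$, put
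\[
\pi=\chi(b)e^{-\lambda b/\e},\qquad\rho_j(r)=\int_0^r(1+j\pi),\qquad V_j(x,t)=U(\rho_j(d(x)),t).
\]
We have $\rho_j(r)=r$ for $r\le3\ell$, and $|\rho_j(r)-r|\le C\e$ for all $r$. So $|V_j-U(d,t)|\le C\e$. Since $\pd_tU+f=H$,
\begin{align*}
\pd_tV_j+\frac\e2V_j''-\frac12(V_j')^2+f&=\big(1-(\rho_j')^2\big)H+\frac\e2\rho_j''U_r\\
&=-j\pi\Big[(1+\rho_j')H-\frac\lambda2U_r\Big]+O\big(e^{-\lambda\ell/(2\e)}\big).
\end{align*}
By \eqref{Hpos}, the bracket is positive on the support of $\pi$ if $\lambda$ is small. So the expression is at most $\e$ for $j=n$, and at least $-\e$ for $j=-1$. Also $\K V_n\le0\le\K V_{-1}$, because $U_r>0$ near the levels, $\rho_j'(r_k-)=1+j$ and $\rho_j'(r_k+)=1$. The maximum principle therefore propagates the inequalities
\[
V_{-1}-C\e-\e(\Tm-t)\le u\le V_n+C\e+\e(\Tm-t).
\]
They hold at $t=\Tm$ by Lemma \ref{stat}, and they are affine in $(u,U)$. This proves \eqref{uU}.

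\emph{Step 4: conclusion.} Let $r=d(x)\ge\ell/2$. If $\bar b(r)\le\e$, then \eqref{gradest} follows from Step 1. Otherwise set $h=\frac12\sqrt{\e\bar b(r)}$, so that $h\le\min\{\bar b(r)/2,\ell/8\}$. Along the edge of $x$, Step 2, \eqref{uU}, \eqref{Uord} and Lemma \ref{half} give
\[
u'(r)\ge\frac{u(r+h)-u(r)}h-\frac{Ch}{\bar b(r)}\ge U^{S_+}_r(r,t)-C\Big(h+\frac\e h+\frac h{\bar b(r)}\Big).
\]
This is the lower bound. The backward difference quotient gives the upper bound.
\end{proof}

We now turn \eqref{gradest} into bounds on arrival times. Near $v_0$ an approximate comparison of drifts does not suffice, because the derivatives of $q^S$ are large there. In that region we use an exact comparison.

\begin{Proposition}\label{sub}
Let $X$ have drift $-u'(X_t,t)$ under a probability which is equivalent to $\P$ on $\mathcal F_{\Tm}$. There are bounded processes $\Xi^\pm\le1$ on $[0,S_\pm]$, each the sum of a stochastic integral with respect to $W$ and a nondecreasing process, such that
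\begin{align*}
\Xi^+_0&\ge q^{S_+}(d(X_0),0)-C\s,&\Xi^+_{S_+}&\le\one_{\tau\le S_+},\\
\Xi^-_0&\ge1-q^{S_-}(d(X_0),0)-C\s,&\Xi^-_{S_-}&\le\one_{\tau>S_-}.
\end{align*}
\end{Proposition}
\begin{proof}
Write $U^\pm=U^{S_\pm}$, $Q^+=q^{S_+}$ and $Q^-=1-q^{S_-}$. Choose $\lambda>0$ such that $U^\pm_r\ge2\lambda$ on $[\ell/2,D]$. Then $2\lambda\le\Lambda$. By \eqref{gradest}, $u'\ge2\lambda-C_1\omega(d)$ for $d\ge\ell/2$. In particular $u'\ge\lambda$ for $\ell/2\le d\le\ell$.

\emph{Step 1: away from $v_0$.} On $[\ell/2,D]$ let $\zeta(r)=\int_{\ell/2}^rz$, where $z$ solves, between consecutive levels,
\[
\frac\e2z'=(2\lambda-C_1\omega)z-\omega,\qquad z(r_k-)=B>0 .
\]
We have $C_1\omega\le\lambda$ except within a distance $C\e$ of the levels. Variation of constants therefore gives
\[
0<z(r)\le CBe^{-2\lambda b(r)/\e}+\frac C\e\int_r^{r+b(r)}\omega(s)\,e^{-2\lambda(s-r)/\e}\,ds .
\]
So $z(r_k+)\le C+CBe^{-8\lambda\ell/\e}$. For a large constant $B$ we obtain
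\[
\K\zeta(d)\le-1,\qquad\L_{u'}\zeta(d)\le-\omega(d),\qquad0\le\zeta\le C\e+C\int_0^D\omega\le C\s .
\]
On the other hand $\L_{u'}Q^\pm(d,t)=(U^\pm_r-u')Q^\pm_r$, with $-C\le Q^+_r\le0\le Q^-_r\le C$. By \eqref{gradest}, this is at least $-C\omega(d)$. Also $|\K Q^\pm(d,t)|\le C$. Hence, for $C_2$ large, the functions
\[
\Theta_1^\pm=Q^\pm(d,t)-C_2\zeta(d)-\s
\]
satisfy $\L_{u'}\Theta^\pm_1\ge0$ and $\K\Theta_1^\pm\ge0$ in $\{d>\ell/2\}$.

\emph{Step 2: an exact comparison near $v_0$.} On $[0,\ell]\times[0,\Tm]$ let
\[
\vartheta(r,t)=\frac{\cosh\big(\lambda(r-\ell/2)_+/\e\big)+\lambda^2(\Tm-t)/(2\e)}{\cosh\big(\lambda\ell/(2\e)\big)} .
\]
Then $\L_z\vartheta\le0$ for every $z$ with $z\ge\lambda$ on $[\ell/2,\ell]$. Moreover $\vartheta\ge e^{-\lambda(\ell-r)/\e}$, and $3\vartheta\le\s$ for $r\le\ell/2$.

Let $y^\pm(r,t)$ be the probability that the diffusion with drift $-U^\pm_r$, started from $(r,t)$, hits $\ell$ before $0$. It solves $\L_{U_r^\pm}y^\pm=0$. It is nondecreasing in $r$, since two such diffusions can be coupled so as to stay ordered. For $t\ge\Tm$,
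\[
y^\pm=\frac{e^{2\Lambda r/\e}-1}{e^{2\Lambda\ell/\e}-1}\le e^{-\lambda(\ell-r)/\e}.
\]
The maximum principle gives first $y^\pm\le\vartheta$, and then $y^\pm\le\frac12+\frac12e^{-\lambda(\ell-r)/\e}$ on $[\ell/2,\ell]$. Hence $\e y^\pm_r(\ell,t)\ge\lambda/2$.

The functions
\[
\tilde U^\pm=U^\pm-\e\log(1\pm y^\pm/2)
\]
solve the differential equation in \eqref{hjb} on $(0,\ell)$ with $f=f_{S_\pm}$, and they vanish at $r=0$. At $r=\ell$ we have $\tilde U^+_r\le U^+_r-\lambda/6$ and $\tilde U^-_r\ge U^-_r+\lambda/2$, while $\omega(\ell)\le C\s$. By \eqref{gradest}, on each edge issuing from $v_0$ the inequalities
\begin{equation}\label{exact}
\tilde U^+_r\le u'\le\tilde U^-_r
\end{equation}
therefore hold strictly at $r=\ell$. At $t=\Tm$ the three functions solve the same stationary equation. So each difference $u'-\tilde U^\pm_r$ solves a homogeneous linear first order equation in $r$, and it keeps its sign on $[0,\ell]$. Lemma \ref{order} and \eqref{avg} now give \eqref{exact} on $[0,\ell]$ at all times.

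The quotient $Q^\pm/(1\pm y^\pm/2)$ is annihilated by $\L_{\tilde U^\pm_r}$. It is nonincreasing in $r$ for the sign $+$ and nondecreasing for the sign $-$. By \eqref{exact}, the functions
\[
\Theta^\pm_2=\frac{Q^\pm}{1\pm y^\pm/2}-2\vartheta
\]
satisfy $\L_{u'}\Theta_2^\pm\ge0$ for $0<r<\ell$ and $t<S_\pm$. From $y^\pm\le\vartheta$ we get
\[
\Theta^\pm_2\le1,\qquad\Theta^\pm_2(\ell,t)\le0,\qquad\Theta^\pm_2\ge Q^\pm-\s\ \text{ for }r\le\ell/2 .
\]
Moreover $\Theta_2^+(r,S_+)\le0$ for $r>0$, and $\Theta_2^-(0,t)\le0$ for $t<S_-$.

\emph{Step 3: the processes.} Let $\Xi^\pm_t=\Theta^\pm_1(X_t,t)$ before the first time at which $d(X_t)\le\ell/2$. From that time on let $\Xi^\pm_t=\Theta^\pm_2(d(X_t),t)$, stopped when $d(X_t)$ reaches $0$ or $\ell$. The only jump is upward, and \eqref{ito} gives the required decomposition. The initial and final inequalities follow from the bounds above, since $\tau\ne S_\pm$ almost surely.
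\end{proof}

\begin{Corollary}\label{cher}
There is a constant $C_0$ with the following properties.
\begin{itemize}
\item[i)] Let $Q_x(S)$ be the probability that $\tau\le S$ under the drift $-(u^S)'$, given $X_0=x\neq v_0$. Then $|Q_x(S)-q^S(d(x),0)|\le C_0\s$.
\item[ii)] Suppose that the filtered space is that of the $N$-player game, and let $\tilde\P$ be the probability under which every player uses the drift $-u'(X^i_t,t)$. Then the event
\begin{equation}\label{EN}
E_N=\{F^N(S_+)\le G_\s(S_+)-C_0\s\}\cup\{F^N(S_-)\ge G_\s(S_-)+C_0\s\}
\end{equation}
satisfies $\tilde\P(E_N)\le2e^{-N\e/4}$.
\end{itemize}
\end{Corollary}
\begin{proof}
For i), take $S_\pm=S$ and take expectations. For ii), the product $\prod_i(1-\frac\s2\Xi^{+,i})$ is a supermartingale, because its factors are positive bounded supermartingales driven by independent Brownian motions. With $\bar G=G_\s(S_+)-C\s$, the independence of the initial positions gives
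\[
\tilde\E\,(1-\s/2)^{NF^N(S_+)}\le e^{-N\s\bar G/2}.
\]
Since $-\log(1-\s/2)\le\s/2+\s^2/4$, Markov's inequality yields $\tilde\P(F^N(S_+)\le\bar G-\s)\le e^{-N\e/4}$. The second event is treated in the same way with $\Xi^-$.
\end{proof}

\section{The selection result}\label{S5}
We first transfer Corollary \ref{cher} to arbitrary Nash equilibria.

\begin{Proposition}\label{nash}
Fix a small $\s$ and $A\ge A_\s$. Along a sequence $N\to\infty$, let $\P=\P^N$ be the probability associated with a $\delta_N$-Nash equilibrium $a$, where $\delta_N\to0$. Let $t_0\le S_-\le S_+\le\Tm$, and suppose that $\dist(T^N,[S_-,S_+])\to0$ in probability. Then $\P(E_N)\to0$.
\end{Proposition}
\begin{proof}
In this proof constants may depend on $\s$ and $A$, but not on $N$ or on the grid. The symbol $o(1)$ refers to $N\to\infty$ for a fixed grid. Take a grid as in Section \ref{S4}, with mesh $h\le1$. Let $\hat T$ be the first grid point at or after $T^N\vee S_-$, capped at $S_+$. It is a stopping time, and $\|T^N-\hat T\|_{L^2(\P)}\le h+o(1)$. Let $u$ be the associated function, with the conditional expectations taken under $\P$. By Proposition \ref{grad}, the process $\hat a^i_t=-u'(X^i_t,t)\one_{t<\tau^i}$ is a strategy.

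We treat two cases together: $\bar a^i=a^i$ for all $i$, and $\bar a^i=\hat a^i$ for all $i$. Let $\P^i$ and $\bar J^i$ be the probability and the cost when player $i$ alone replaces $a^i$ by $\bar a^i$. The density $Z^i_t$ of $\P^i$ with respect to $\P$ on $\mathcal F_t$ satisfies
\[
dZ^i=\s^{-1}Z^i(\bar a^i-a^i)\,dW^i,\qquad Z^i_0=1,
\]
where the $W^i$ are independent Brownian motions under $\P$. Since the drifts are bounded and the $Z^i$ are orthogonal,
\begin{equation}\label{Z}
\E\sup_{t\le\Tm}(Z^i_t)^2\le C,\qquad\E\Big(\frac1N\sum_iZ^i_{\Tm}-1\Big)^2\le\frac CN .
\end{equation}

\emph{Step 1: the average cost.} Put $\Delta_k=u(\cdot,s_{k+1})-u(\cdot,s_{k+1}-)$. Then $\Delta_k(v_0)=0$ and $\E[\Delta_k\mid\mathcal F_{s_k}]=0$. By \eqref{ito} and \eqref{hjb},
\[
\E^i\Big[\frac12\int_0^{\tau^i}(\bar a^i)^2+c_{\hat T}(\tau^i)\Big]=\E^i\Big[\gamma\hat T+u(X^i_0,0)+\frac12\int_0^{\tau^i}(\bar a^i-\hat a^i)^2+\sum_k\Delta_k(X^i_{s_{k+1}})\Big].
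\]
We have $|c_{T^N}-c_{\hat T}|\le\kappa|T^N-\hat T|$. Averaging over $i$ and using \eqref{Z}, we obtain
\begin{equation}\label{avcost}
\frac1N\sum_i\bar J^i=I_N+\frac1{2N}\sum_i\E^i\int_0^{\tau^i}(\bar a^i-\hat a^i)^2+\mathcal E+O(h)+o(1).
\end{equation}
Here $I_N=\gamma\E\hat T+\frac1N\sum_i\E u(X^i_0,0)$ is the same in both cases, and
\[
\mathcal E=\sum_k\E\Big[\frac1N\sum_iZ^i_{s_{k+1}}\Delta_k(X^i_{s_{k+1}})\Big].
\]

\emph{Step 2: $|\mathcal E|\le Ch^{1/4}+o(1)$.} Let $\|\cdot\|$ be the norm of $L^2(\G)$. Between grid times, an integration by parts, in which the vertex terms vanish, gives
\[
-\frac12\frac d{dt}\|u'\|^2=\int_\G u''\Big(\frac12(u')^2-f-\frac\e2u''\Big)\le C .
\]
At the grid times, $\E\|u'(s_{k+1}-)\|^2=\E\|u'(s_{k+1})\|^2-\E\|\Delta_k'\|^2$. Summing over $k$ gives
\begin{equation}\label{qv}
\sum_k\E\|\Delta_k'\|^2\le C .
\end{equation}

Let $\mathcal H$ be the space of continuous functions $\varphi$ on $\G$ which are of class $H^1$ on the edges and vanish at $v_0$, with norm $\|\varphi'\|$. Fix $k$. For $\varphi\in\mathcal H$, let $\varphi_t$ solve $\pd_t\varphi_t+\frac\e2\varphi_t''=0$ with $\K\varphi_t=0$, $\varphi_t(v_0)=0$ and $\varphi_{s_{k+1}}=\varphi$. The spectral theorem gives $\|\varphi_t'\|\le\|\varphi'\|$ and $\|\varphi_t''\|\le C(s_{k+1}-t)^{-1/2}\|\varphi'\|$. By interpolation,
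\begin{equation}\label{smooth}
\|\varphi_t'\|_\infty\le C(s_{k+1}-t)^{-1/4}\|\varphi'\| .
\end{equation}
Define a random linear functional on $\mathcal H$ by
\[
R_k(\varphi)=\frac1N\sum_i\Big[Z^i_{s_{k+1}}\varphi(X^i_{s_{k+1}})-Z^i_{s_k}\varphi_{s_k}(X^i_{s_k})-\int_{s_k}^{s_{k+1}}Z^i_t\,\bar a^i_t\,\varphi_t'(X^i_t)\,dt\Big].
\]
Its norm is at most $CZ^*$, where $Z^*=\frac1N\sum_i\sup_{t\le\Tm}Z^i_t$ is bounded in $L^2(\P)$. For deterministic $\varphi$, It\^o's formula shows that the $i$-th bracket is a stochastic integral with respect to $W^i$. Hence $\E R_k(\varphi)^2\le C\|\varphi'\|^2/N$. Using finite nets, we deduce that $\E\sup_{\varphi\in\mathcal C}|R_k(\varphi)|\to0$ for every compact set $\mathcal C\subset\mathcal H$.

By \eqref{ric} and the bound $|u'|\le A_\s$, the total variation of $u'(\cdot,t)$ on each edge is at most $C$. So $\Delta_k$ takes its values in a compact subset of $\mathcal H$ that does not depend on $N$, and $\E|R_k(\Delta_k)|\to0$. For $\varphi=\Delta_k$, the second term in each bracket has mean zero, because $\E[\Delta_k\mid\mathcal F_{s_k}]=0$. Estimating the third term by \eqref{smooth} and using \eqref{qv}, we get
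\[
|\mathcal E|\le C\sum_k(s_{k+1}-s_k)^{3/4}\big(\E\|\Delta_k'\|^2\big)^{1/2}+o(1)\le Ch^{1/4}+o(1).
\]

\emph{Step 3: conclusion.} Subtract the two versions of \eqref{avcost}. The Nash property gives
\[
\frac1N\sum_i\E\int_0^{\tau^i}(a^i-\hat a^i)^2\,dt\le Ch^{1/4}+o(1).
\]
Let $\tilde\P$ be the probability associated with the profile $(\hat a^1,\dots,\hat a^N)$. By Girsanov's theorem, the relative entropy on $\mathcal F_{\Tm}$ satisfies $\operatorname{Ent}(\P\,|\,\tilde\P)\le N(Ch^{1/4}+o(1))$. The entropy inequality and Corollary \ref{cher} give
\[
\P(E_N)\le\frac{\operatorname{Ent}(\P\,|\,\tilde\P)+\log2}{\log(1/\tilde\P(E_N))}\le Ch^{1/4}+o(1).
\]
The event $E_N$ does not depend on the grid. We let $N\to\infty$ and then $h\to0$.
\end{proof}

\begin{Theorem}\label{main}
Assume {\rm(H1)} and {\rm(H2)}. There are $\s_0>0$ and, for $0<\s\le\s_0$, finite numbers $A_\s$ and $\eta_\s$, with $\eta_\s\to0$ as $\s\to0$, such that the following holds.
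\begin{itemize}
\item[i)] Every mean field equilibrium $T$ satisfies $|T-T_*|<\eta_\s$.
\item[ii)] Let $A\ge A_\s$ be independent of $N$. For every sequence of $\delta_N$-Nash equilibria with $\delta_N\to0$, with associated probabilities $\P^N$,
\[
\lim_{N\to\infty}\P^N\big(|T^N-T_*|\ge\eta_\s\big)=0 .
\]
Such sequences exist.
\end{itemize}
If {\rm(H3)} also holds, one can take $\eta_\s=C\s$.
\end{Theorem}
\begin{proof}
Consider a subsequence along which the law of $T^N$ converges. Let $S_-$ and $S_+$ be the smallest and the largest points of the support of the limit. We claim that
\begin{equation}\label{alt}
\begin{aligned}
S_+&=t_0&&\text{or}& G_\s(S_+)&\le\theta+(C_0+1)\s,\\
S_-&=\Tm&&\text{or}& G_\s(S_-)&\ge\theta-(C_0+1)\s .
\end{aligned}
\end{equation}
Proposition \ref{nash} gives $\P^N(E_N)\to0$. For $\delta>0$, let $E_N'$ be the event that at least $\s N$ players arrive at times in $[0,\Tm]$ which are within $\delta$ of $S_-$ or $S_+$. Let $\varpi$ be the probability that a given player does so under $\P_0$. Then $\varpi\to0$ as $\delta\to0$. By the Cauchy-Schwarz inequality,
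\[
\P^N(E_N')^2\le e^{NA^2\Tm/\e}\,\P_0(E_N')\le e^{NA^2\Tm/\e}\,2^N\varpi^{\s N}.
\]
We fix $\delta$ so small that this tends to zero.

Suppose that the first line of \eqref{alt} fails. Outside $E_N\cup E_N'$ we then have $F^N(S_+-\delta)>\theta$, so $T^N\le t_0\vee(S_+-\delta)<S_+$. This contradicts the definition of $S_+$. If the second line fails, we find in the same way that $T^N\ge\Tm\wedge(S_-+\delta)>S_-$ outside $E_N\cup E_N'$, which is again a contradiction. The claim is proved.

A mean field equilibrium $T$ satisfies $F_T(T)\le\theta$ if $T>t_0$, and $F_T(T)\ge\theta$ if $T<\Tm$. By Corollary \ref{cher}\,i), it satisfies \eqref{alt} with $S_\pm=T$.

Now fix $\eta>0$. By Lemma \ref{Glem}, $G-\theta$ is bounded below by a positive constant on $[T_*+\eta,\Tm]$, and bounded above by a negative constant on $[t_0,T_*-\eta]$. Either interval may be empty. By \eqref{Gs}, for $\s$ small in terms of $\eta$, every pair $S_-\le S_+$ satisfying \eqref{alt} lies in $(T_*-\eta,T_*+\eta)$. Define $\eta_\s$ as $\s$ plus the supremum of $|S_\pm-T_*|$ over all such pairs. Then $\eta_\s\to0$, and i) holds. The limit in ii) follows, because every limit point of the laws of $T^N$ is carried by $(T_*-\eta_\s,T_*+\eta_\s)$. Under (H3) we have $|G_\s-G|\le C\s$ and $|G(S)-\theta|\ge c|S-T_*|$ near $T_*$. Then \eqref{alt} gives $\eta_\s\le C\s$.

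Finally, let $T$ be a mean field equilibrium and let every player use the drift $-(u^T)'(X^i_t,t)$. Whatever one player does, the arrival times of the others are independent, with the continuous and strictly increasing distribution function $F_T$. So $\E|T^N-T|\to0$, uniformly over the deviations of one player. Since $|c_{T^N}-c_T|\le\kappa|T^N-T|$ and the drift is optimal for $c_T$, this profile is a $\delta_N$-Nash equilibrium with $\delta_N\to0$.
\end{proof}

For uniqueness we need the following property of the passage time density, which is proved in the Appendix.

\begin{Lemma}\label{logc}
Fix $d_0>0$ and $0<t_1<t_2$. There is $c_1>0$ such that, for small $\e$,
\[
\pd_t^2\log p_x(t)\le-2c_1/\e\qquad\text{whenever }d(x)\ge d_0\text{ and }t_1\le t\le t_2 .
\]
\end{Lemma}

\begin{Theorem}\label{unique}
Assume {\rm(H1)}--{\rm(H3)}. For all sufficiently small $\s>0$ there is exactly one mean field equilibrium $T_\s$. It satisfies $|T_\s-T_*|\le C\s$, and the iterates of $\Psi$ converge to $T_\s$ from every point of $[t_0,\Tm]$.
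\end{Theorem}
\begin{proof}
By Theorem \ref{main}, every fixed point lies within $C\s$ of $T_*$, and hence solves $F_S(S)=\theta$. We show that $F_S(S)=\int Q_x(S)\,m_0(dx)$ is strictly increasing on a fixed neighbourhood of $T_*$ in $(t_0,\Tm)$. The convergence of the iterates then follows, because $\Psi$ is continuous and nondecreasing.

Let $x\in\operatorname{supp}m_0$, so that $d(x)\ge d_0>0$. Put $k(t)=p_x(t)e^{-\alpha(t-t_0)_+/\e}$ and
\[
I_-=\int_0^Sk(t)e^{-\gamma(S-t)/\e}dt,\qquad I_+=\int_S^\infty k(t)e^{-\beta(t-S)/\e}dt,\qquad I=I_-+I_+ .
\]
Then $Q_x=I_-/I$, and
\begin{equation}\label{dQ}
I^2\,\pd_SQ_x=k(S)I-\frac\kappa\e I_-I_+ .
\end{equation}

We first truncate the integrals. By Lemma \ref{stat}, $I\ge e^{-(\gamma\Tm+w_\Lambda(x))/\e}\ge e^{-C/\e}$. The times $t>t_2$ contribute at most $e^{-(\alpha+\beta)(t_2-\Tm)/\e}$ to $I$. For any fixed $\lambda$, the times $t<t_1$ contribute at most
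\[
\P_0(\tau<t_1\mid X_0=x)\le e^{(\lambda^2t_1/2-w_\lambda(x))/\e}\le C_\lambda\, e^{(\lambda^2t_1/2-\lambda d_0)/\e}.
\]
Choose $t_2>\Tm$ and $\lambda$ large, and then $t_1<t_0$ small, so that these contributions total at most $e^{-1/\e}I$. Let $\tilde I_\pm$ be the integrals restricted to $[t_1,t_2]$.

Put $z_0=\e(\log k)'(S)$. Lemma \ref{logc} gives $k(S+s)\le k(S)e^{(z_0s-c_1s^2)/\e}$ whenever $S+s\in[t_1,t_2]$. Hence
\[
\tilde I_-\le k(S)J(\gamma+z_0),\qquad\tilde I_+\le k(S)J(\beta-z_0),\qquad\text{where } J(z)=\int_0^\infty e^{-(zs+c_1s^2)/\e}ds .
\]
An integration by parts gives $\e/J(z)=z+2c_1\bar s(z)$, where $\bar s(z)>0$ is the mean of $s$ for the weight in $J(z)$. The function $\bar s$ is decreasing, and $\bar s(\kappa/2)\sim2\e/\kappa$ as $\e\to0$. The numbers $\gamma+z_0$ and $\beta-z_0$ add up to $\kappa$, so one of them is at most $\kappa/2$. Therefore $k(S)(1/\tilde I_-+1/\tilde I_+)\ge\kappa/\e+c$, and
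\[
k(S)I\ge\Big(\frac\kappa\e+c\Big)\tilde I_-\tilde I_+\ge\Big(\frac\kappa\e+c\Big)\big(I_-I_+-e^{-1/\e}I^2\big).
\]
By \eqref{dQ}, $\pd_SQ_x\ge c\,Q_x(1-Q_x)-o(1)$, uniformly in $x$ and $S$. By Corollary \ref{cher} and Lemma \ref{half}, $Q_x(S)=g(d(x)/S)+O(\s)$. So \eqref{window} shows that $\int Q_x(1-Q_x)\,dm_0\ge c$ for $S$ near $T_*$. This proves the strict monotonicity.
\end{proof}

\begin{Remark}
The time $T_*$ minimizes over $[t_0,\Tm]$ the convex function
\[
\mathcal V(S)=\int_\G\min_{t>0}\Big[\frac{d(x)^2}{2t}+c_S(t)\Big]m_0(dx)+(\beta-\theta\kappa)S,
\]
because $\mathcal V'=\kappa(G-\theta)$. In this sense individual noise selects the minimizer of a potential, as common noise does in \cite{cd} and a large population does in \cite{djs}.
\end{Remark}

\section{Examples}\label{S6}
\subsection{Example 1: a closed formula}
Suppose that $\alpha+\beta>\theta\kappa$, and let
\[
\bar T=\Bigg(\frac{\int_\G d^2\,dm_0}{2\big(\alpha+(1-\theta)\beta-\theta\gamma\big)}\Bigg)^{1/2}.
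\]
If $t_0<\bar T<\Tm$ and $\Lambda_-\bar T\le d\le\Lambda\bar T$ on the support of $m_0$, then $G(\bar T)=\theta$, so $T_*=\bar T$. Although the starting rule is a quantile, the selected time is then governed by the mean square distance.

Take the parameters $\alpha=\gamma=0.1$, $\beta=0$, $\theta=t_0=0.5$ and $\Tm=10$ of the first simulation in \cite{ccm}. Let all agents start at distance $1$ from $v_0$, on any network. Without noise, every time in $[\sqrt5,10]$ is an equilibrium. For small $\s>0$ there is only one mean field equilibrium. It lies within $C\s$ of $\sqrt{10}$, and so does the starting time of the large finite games of Theorem \ref{main}, with probability tending to one.

\subsection{Example 2: opening a new corridor}
The time $T_*$ depends on the network only through the law of $d$ under $m_0$. Cycles, dead ends and the degrees of the junctions have no other effect on it. Adding an edge, with $m_0$ unchanged, cannot increase $d$, so it cannot decrease $G$ or increase $T_*$. Hence, if (H2) holds for both networks, a new corridor never delays the meeting in the small noise limit.

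\section{Appendix}
\begin{proof}[Proof of Lemma \ref{half}]
Give $s\in(0,\infty)$ the probability density proportional to the integrand in \eqref{US}. Put $\xi=1/s$, $\mu=\E\xi$, $f=f_S(t+s)$ and $\iota=\one_{t+s\le S}$. Differentiating \eqref{US} gives
\begin{equation}\label{der}
U^S_r=r\mu-\frac\e r,\qquad U^S_{rr}=\mu+\frac\e{r^2}-\frac{r^2}\e\Var\xi,\qquad q^S_r=-\frac r\e\Cov(\xi,\iota).
\end{equation}
Both $\xi$ and $\iota$ are nonincreasing in $s$, so $q^S_r\le0$. An integration by parts gives
\begin{equation}\label{ibp}
\E\Big[\psi(s)\Big(f+\frac32\e\xi-\frac12r^2\xi^2\Big)\Big]=\e\,\E\,\psi'(s).
\end{equation}
With $\psi=1$ we get $\E\xi^2\le C$. With $\psi=s$ we get $\E[sf]\le r^2\mu/2\le C$. Since $sf\ge(\alpha+\beta)s-C$, it follows that $\E s\le C$, and hence $\mu\ge c$. With $\psi=\xi-\mu$ we get
\[
-\Cov(\xi,f)+\frac12r^2\Cov(\xi,\xi^2)=\e\,\E\xi^2+\frac32\e\Var\xi\le C\e .
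\]
Now $-\Cov(\xi,f)\ge\kappa\Cov(\xi,\iota)\ge0$, because $f+\kappa\iota$ is nondecreasing in $s$. Also
\[
\Cov(\xi,\xi^2)=\mu\Var\xi+\E[\xi(\xi-\mu)^2]\ge\mu\Var\xi .
\]
So $\Var\xi+\Cov(\xi,\iota)\le C\e$, and \eqref{der} gives the bounds on the derivatives.

Let now $t=0$ and $q=q^S(r,0)=\E\iota$. Identity \eqref{ibp} with $\psi=1$ becomes
\begin{equation}\label{energy}
\kappa q+\alpha\,\P(s\le t_0)=\alpha+\beta-\frac12r^2\mu^2+O(\e).
\end{equation}
Moreover $\Cov(\xi,\iota)=\E[(\xi-\mu)\iota]=\E[(\mu-\xi)(1-\iota)]$, so
\begin{equation}\label{two}
(1/S-\mu)\,q\le C\e,\qquad(\mu-1/S)(1-q)\le C\e .
\end{equation}
Put $\tilde g=(\alpha+\beta-r^2/(2S^2))/\kappa$, whose projection onto $[0,1]$ is $g(r/S)$.

If $\mu\le1/S-\s$, then $q\le C\s$ by \eqref{two}. Otherwise $q\le\tilde g+C\s$ by \eqref{energy}. In both cases $q\le g(r/S)+C\s$.

Suppose now that $S\ge t_0+\eta$. If $\mu\ge1/S+\s$, then $q\ge1-C\s$ by \eqref{two}. Otherwise $1/t_0-\mu\ge c$, so $\P(s\le t_0)\le C\e$ by Chebyshev's inequality, and \eqref{energy} gives $q\ge\tilde g-C\s$. In both cases $q\ge g(r/S)-C\s$.
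\end{proof}

\begin{proof}[Proof of Lemma \ref{logc}]
We use the classical expansion over walks \cite{r,kps}. Fix an edge containing $x$. Consider the walks from $v_0$ which change direction only at vertices and end at $x$ along that edge. Let $l_j\ge d:=d(x)$ be their lengths. The weight $a_j$ of a walk is a product of factors, one for each intermediate vertex. At a vertex $v\ne v_0$ of degree $n_v$, the factor is $2/n_v$ if the walk changes edge and $2/n_v-1$ if it turns back. At a return to $v_0$ the walk must turn back, and the factor is $-1$.

We have $|a_j|\le1$, and at most $Ce^{Cl}$ walks have length at most $l$. For large $\lambda/\e$, the series $\sum_ja_je^{-\lambda l_j/\e}$ therefore converges. Its sum $\psi$ solves $\e^2\psi''=\lambda^2\psi$. By the choice of the factors it is continuous, equals $1$ at $v_0$ and satisfies $\K\psi=0$. So $\psi=e^{-w_\lambda/\e}$. Inverting the Laplace transform term by term gives
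\[
p_x(t)=\sum_ja_j\,p(l_j,t)=p(d,t)R(t),\qquad R(t)=\sum_ja_j\frac{l_j}d\,e^{-z_j/t},\qquad z_j=\frac{l_j^2-d^2}{2\e}.
\]
Put $\delta_j=l_j-d$, so that $z_j\ge d_0\delta_j/\e$. For each fixed $c>0$ we have $\sum_je^{-c\delta_j/\e}\le C$ when $\e$ is small. Hence $R$ and its first two derivatives are bounded on $[t_1,t_2]$, uniformly in $x$ and $\e$.

For a lower bound on $R$, take $\lambda=d/t$. Then
\[
R(t)=\sum_ja_je^{-\lambda\delta_j/\e}\Big(1+\frac{\delta_j}d\Big)e^{-\delta_j^2/(2\e t)}.
\]
The product of the last two factors is $1+O(\delta_j+\delta_j^2/\e)$. By Lemma \ref{stat},
\[
R(t)=e^{(\lambda d-w_\lambda(x))/\e}+O(\e)\ge c .
\]
Therefore $\pd_t^2\log p_x(t)=-d^2/(\e t^3)+O(1)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ccm} F. Camilli, E. Carlini, C. Marchi, A model problem for Mean Field Games on networks, arXiv:1402.2467.
\bibitem{cf} L. Campi, M. Fischer, $N$-player games and mean field games with absorption, arXiv:1612.03816.
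\bibitem{cvd} H. Carlsson, E. van Damme, Global games and equilibrium selection, Econometrica 61 (1993), 989--1018.
\bibitem{cdfp} A. Cecchin, P. Dai Pra, M. Fischer, G. Pelino, On the convergence problem in mean field games: a two state model without uniqueness, SIAM J. Control Optim. 57 (2019).
\bibitem{cd} A. Cecchin, F. Delarue, Selection by vanishing common noise for potential finite state mean field games, arXiv:2005.12153.
\bibitem{djs} S. Daudin, J. Jackson, B. Seeger, A selection principle for submodular potential mean field games, arXiv:2612.15559.
\bibitem{df} F. Delarue, R. Foguen Tchuendom, Selection of equilibria in a linear quadratic mean-field game, arXiv:1808.09137.
\bibitem{dffn} J. Dianetti, G. Ferrari, M. Fischer, M. Nendel, Submodular mean field games: existence and approximation of solutions, Ann. Appl. Probab. 31 (2021), 2538--2566.
\bibitem{fs} M. Freidlin, S.-J. Sheu, Diffusion processes on graphs: stochastic differential equations, large deviation principle, Probab. Theory Related Fields 116 (2000), 181--220.
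\bibitem{gll} O. Gu\'eant, J.-M. Lasry, P.-L. Lions, Mean field games and applications, in: Paris-Princeton Lectures on Mathematical Finance 2010, Springer, 2011.
\bibitem{kps} V. Kostrykin, J. Potthoff, R. Schrader, Heat kernels on metric graphs and a trace formula, Contemp. Math. 447 (2007).
\bibitem{l} D. Lacker, On the convergence of closed-loop Nash equilibria to the mean field game limit, Ann. Appl. Probab. 30 (2020), 1693--1761.
\bibitem{llf} D. Lacker, L. Le Flem, Closed-loop convergence for mean field games with common noise, Ann. Appl. Probab. 33 (2023), 2681--2733.
\bibitem{ll} J.-M. Lasry, P.-L. Lions, Mean field games, Jpn. J. Math. 2 (2007), 229--260.
\bibitem{mu} D. Mugnolo, Semigroup Methods for Evolution Equations on Networks, Springer, 2014.
\bibitem{nst} M. Nutz, J. San Martin, X. Tan, Convergence to the mean field game limit: a case study, arXiv:1806.00817.
\bibitem{r} J.-P. Roth, Le spectre du laplacien sur un graphe, in: Th\'eorie du potentiel, Lecture Notes in Math. 1096, Springer, 1984.
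\bibitem{sgu} I. Swiecicki, T. Gobron, D. Ullmo, ``Phase diagram'' of a mean field game, arXiv:1503.01591.
\end{thebibliography}
\end{document}
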